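\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RE}{Re}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf The Poisson Multinomial versus Poisson Density Ratio at an Integer Mean, and a Reverse van der Waerden Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
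Let $b$ be the mass function of a Poisson multinomial distribution, or of any finitely supported strongly Rayleigh distribution, with covariance matrix $\Sigma$ and positive integer means $\lambda_1,\ldots,\lambda_d$. Let $\pi_\lambda$ be the product Poisson mass function with the same means. We show that $b(\lambda)/\pi_\lambda(\lambda) \le (\lambda_1\cdots\lambda_d/\det\Sigma)^\theta$, where $\theta = 1.1168\ldots$ is the smallest exponent that works in all dimensions. The same method reverses van der Waerden's inequality: the permanent of any doubly stochastic matrix with singular values $1,s_2,\ldots,s_n$ is at most a universal constant times $n!\,n^{-n}\prod_{j\ge2}(1-s_j^2)^{-\theta}$, and again $\theta$ is optimal. For Poisson multinomial distributions with integer means we also determine $\log(b(\lambda)/\pi_\lambda(\lambda))$ up to universal factors.
\end{abstract}

\section{Introduction and main results}

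Let $Z_1,\ldots,Z_N$ be independent random vectors in $\R^d$, where $Z_i$ equals the $j$-th standard basis vector with probability $p_{ij}$, $1 \le j \le d$, and equals $0$ with the remaining probability $p_{i0}$. The distribution of $X = \sum_i Z_i$ is called Poisson multinomial. Its generating function
\begin{equation}
\label{eq:pgf}
	g(u) \ := \ \Ex \prod_{j=1}^d u_j^{X_j}
	\ = \ \prod_{i=1}^N \Bigl( p_{i0} + \sum_{j=1}^d p_{ij} u_j \Bigr)
\end{equation}
is \emph{stable}, that is, $g(u) \ne 0$ whenever all $u_j$ have positive imaginary part. More generally, we call a random vector $X \in \N_0^d$ \emph{strongly Rayleigh} if its generating function is a stable polynomial. Further examples are the cell counts of finite determinantal point processes with Hermitian kernel, see \cite{BBL}. Throughout, $X$ has mass function $b$, mean $\lambda \in (0,\infty)^d$ and covariance matrix $\Sigma$. We write $\Lambda := \diag(\lambda)$ and study the density ratio
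\[
	r(x) \ := \ \frac{b(x)}{\pi_\lambda(x)}
	\quad\text{with}\quad
	\pi_\lambda(x) \ := \ \prod_{j=1}^d e^{-\lambda_j} \frac{\lambda_j^{x_j}}{x_j!} .
\]

There are good total variation bounds for the approximation of Poisson multinomial distributions by $\pi_\lambda$, see \cite{Roos}, but they say little about probabilities which are exponentially small in $d$. For $d = 1$, \cite{DW} proved that $\sup_x r(x) \le (1 - \max_i p_{i1})^{-1}$ and conjectured that $\sup_x r(x) \le \lambda/\Var(X)$. If $\lambda$ is an integer, this supremum equals $r(\lambda)$, by their Propositions~1 and 2 and because $\lambda$ is a mode of $b$ \citep{Darroch}. Thus their conjecture suggests the dimension-free inequality
\begin{equation}
\label{eq:guess}
	r(\lambda) \ \le \ \det\Lambda/\det\Sigma
	\qquad\text{for} \ \lambda \in \N^d ,
\end{equation}
where $\N = \{1,2,\ldots\}$. It would be a converse to the capacity inequality of \cite{Gurvits08,Gurvits09}, which gives $r(\lambda) \ge 1$. The question includes permanents: if $N = d = n$ and $A = (p_{ij})_{i,j \ge 1}$ is doubly stochastic, then $r(\lambda) = e^n \per(A)$.

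\paragraph{Main results.}
It turns out that \eqref{eq:guess} is false in high dimensions, but true with a slightly larger exponent. Let $\theta = 1.1168\ldots$ be the positive solution of
\[
	(1 + 2\theta)^{1 + 2\theta} \ = \ e^2 (2\theta)^{2\theta} ,
\]
and define $K : [0,1] \to [1,e]$ by
\[
	K(\eps^2) \ := \ \begin{cases}
		(1 - \eps) \, e^{\eps/(1-\eps)} & \text{if} \ 0 \le \eps \le 1/2 , \\
		e \, \eps & \text{if} \ 1/2 \le \eps \le 1 .
	\end{cases}
\]
The $j$-th \emph{pivot} of a positive semidefinite matrix $\Sigma$ is the minimum of $w^*\Sigma w$ over all vectors $w$ with $w_j = 1$ and $w_k = 0$ for $k > j$. The pivots are found by Cholesky factorization, and their product is $\det\Sigma$. For the covariance matrix of $X$, the $j$-th pivot $\sigma_j^2$ is the residual variance in the linear regression of $X_j$ on $X_1,\ldots,X_{j-1}$. We set
\[
	\Delta_j \ := \ 1 - \sigma_j^2/\lambda_j \ \in \ [0,1] .
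\]
Negative powers of $0$ are read as $\infty$.

\begin{Theorem}
\label{thm:upper}
For any strongly Rayleigh vector $X$ with mean $\lambda \in \N^d$,
\[
	r(\lambda)
	\ \le \ R := \prod_{j=1}^d \prod_{k=0}^{\lambda_j-1}
		K \Bigl( \frac{\Delta_j}{\lambda_j - k\Delta_j} \Bigr)
	\ \le \ \Bigl( \frac{\det\Lambda}{\det\Sigma} \Bigr)^{\theta} .
\]
Both bounds are optimal among dimension-free bounds, already for Poisson multinomial distributions. Precisely, no bound $r(\lambda) \le C (\det\Lambda/\det\Sigma)^\gamma$ with constants $C$ and $\gamma < \theta$ holds for all $d$, and any continuous function $\tilde{K} : [0,1] \to (0,\infty)$ which can replace $K$ in the first inequality satisfies $\tilde{K} \ge K$.
\end{Theorem}

The extremal examples have $d \to \infty$, so Theorem~\ref{thm:upper} does not decide the univariate conjecture. Its proof rests on a growth bound for $g$ on $\CC^d$, and it extends to permanents of complex matrices. With additional work it also gives a determinantal bound for doubly stochastic matrices, where $\Sigma$ is singular.

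\begin{Theorem}
\label{thm:per}
{\rm (a)} Let $A \in \CC^{n\times n}$ have operator norm at most $1$, and let $1-\delta_1, \ldots, 1-\delta_n$ be the pivots of $I - A^*A$. Then
\[
	|\per(A)| \ \le \ e^{-n} \prod_{j=1}^n K(\delta_j)
	\ \le \ e^{-n} \det(I - A^*A)^{-\theta} ,
\]
with equality throughout for $A = (1+2\theta)^{-1/2} I$.

\noindent
{\rm (b)} There is a universal constant $C$ such that any doubly stochastic $n \times n$ matrix $A$ with singular values $1 = s_1 \ge s_2 \ge \cdots \ge s_n$ satisfies
\[
	\per(A) \ \le \ C \, \frac{n!}{n^n} \prod_{j=2}^n (1 - s_j^2)^{-\theta} .
\]
This is false for every smaller exponent, even for positive definite $A$.
\end{Theorem}

Part~(b) reverses van der Waerden's inequality $n^n \per(A)/n! \ge 1$, proved by \cite{Egorychev} and \cite{Falikman}. The closest earlier results we know are due to Han and Niles-Weed. For positive semidefinite $A$, \cite{HNW1} showed that $n^n \per(A)/n! \le \prod_{j \ge 2} (1 - s_j)^{-1}$, and they used this to bound the $\chi^2$-divergence between a permutation mixture and its i.i.d.\ counterpart. \cite{HNW2} added a bound in terms of $\sum_{j\ge2} s_j^2$, which is dimension-free when this sum is below $(8e^2)^{-2}$. Part~(b) has quadratic dependence on the $s_j$ without assuming smallness, symmetry or definiteness. For matrices with entries $O(1/n)$ and a spectral gap, $n^n \per(A)/n!$ is asymptotic to $\prod_{j\ge2}(1 - s_j^2)^{-1/2}$, see \cite{McCullagh} and \cite{DivouxWang}. Part~(b) identifies the exponent that has to replace $1/2$ when these conditions are dropped.

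Our last result shows that $\log R$ has the correct order for every single Poisson multinomial distribution with integer means.

\begin{Theorem}
\label{thm:lower}
For any Poisson multinomial distribution with mean $\lambda \in \N^d$,
\[
	10^{-4} \, \Gamma \ \le \ \log r(\lambda) \ \le \ \log R \ \le \ e \, \Gamma
	\quad\text{with}\quad
	\Gamma \ := \ \sum_{j=1}^d \log \frac{1 + \lambda_j}{1 + \sigma_j^2} .
\]
\end{Theorem}

For doubly stochastic $A$, the proof shows that $\log(e^n \per(A))$ lies between $10^{-4} \sum_j \delta_j$ and $(e/2) \sum_j \delta_j$. In comparison, the Bethe lower bound \citep{Gurvits11} for this logarithm has the order of $\sum_{i,j} A_{ij}^2$, which can be smaller by an unbounded factor.

\begin{Remark}[The Gaussian regime]
Comparing a sum with an integral gives $\sum_{k < \lambda_j} (\Delta_j/(\lambda_j - k\Delta_j))^{3/2} \le 2/\sigma_j$. Hence Theorem~\ref{thm:upper}, together with \eqref{eq:K.bounds} and \eqref{eq:prod.pivots} below, implies that
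\[
	r(\lambda) \ \le \ \Bigl( \frac{\det\Lambda}{\det\Sigma} \Bigr)^{1/2}
		\exp \Bigl( 4 \sum_{j=1}^d \sigma_j^{-1} \Bigr) .
\]
So the bound $R$ also recovers the exponent and the constant predicted by the local central limit theorem.
\end{Remark}

\begin{Remark}[Points other than the mean]
For $t \in (0,\infty)^d$, the tilted mass function $b_t(y) = b(y) t^y/g(t)$ is again strongly Rayleigh. Suppose that it has mean $x \in \N^d$ and covariance matrix $\Sigma_t$. Then $t$ minimizes $g(u)/u^x$ over $(0,\infty)^d$. Since $\log g$ is concave there, $g(u) \le \exp(\lambda^\top(u - \one))$, and the choice $u_j = x_j/\lambda_j$ gives $g(t)/t^x \le \pi_\lambda(x)/\pi_x(x)$. Thus
\[
	r(x) \ \le \ b_t(x)/\pi_x(x) \ \le \ (x_1 \cdots x_d/\det\Sigma_t)^\theta .
\]
For general means, however, no power of $\det\Lambda/\det\Sigma$ bounds $\sup_x r(x)$ once $d \ge 2$. Take one summand with $(p_{i1},p_{i2}) = (1/m,1/2)$ and $m^3$ summands with $(p_{i1},p_{i2}) = (0,m^{-2})$. As $m \to \infty$, $\det\Lambda/\det\Sigma \to 1$ while $r(1,0) \to e^{1/2}$.
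\end{Remark}

All proofs extract a coefficient of $g$ one variable at a time, a scheme we take from \cite{Gurvits08}. He carries a lower bound on the positive orthant through this induction. For the upper bounds we carry a Gaussian majorant on $\CC^n$, which the Schwarz--Pick lemma updates by a Schur complement. For the lower bound we run his argument along random complex rays. Section~\ref{sec:aux} collects the tools, and the theorems are proved in Section~\ref{sec:proofs}.

\section{Auxiliary results}
\label{sec:aux}

We write $|\cdot|$ for Euclidean norm, $\one$ for a vector of ones, $w_{>j}$ for $(w_k)_{k>j}$, and $\preceq$ for the semidefinite order.

\subsection{The function $K$}

For $\eps \le 1/2$ we have $\log K(\eps^2) = \sum_{k \ge 2} (1 - 1/k) \eps^k$. We claim that
\begin{equation}
\label{eq:K.bounds}
	\log K(\delta) \ \le \ \min \bigl\{ e\delta/2, \ \delta/2 + 2\delta^{3/2} \bigr\}
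	\quad\text{for} \ 0 \le \delta \le 1 .
\end{equation}
The first bound holds on $[1/4,1]$, where $2\log K(\delta) = 1 + \log(e\delta)$, and it extends to $[0,1/4]$ because $\delta^{-1}\log K(\delta)$ increases there. The second bound follows from the series on $[0,1/4]$, and it extends to $[1/4,1]$ because there $(\log K)'(\delta) \le 2 \le 1/2 + 3\delta^{1/2}$.

Next, let $\delta_* := 1/(1+2\theta) = 0.309\ldots$. Then
\begin{equation}
\label{eq:h}
	h(\delta) \ := \ -\theta \log(1-\delta) - \log K(\delta) \ \ge \ 0
	\quad\text{for} \ 0 \le \delta < 1 ,
\end{equation}
with equality exactly at $0$ and $\delta_*$. Indeed, $e\sqrt{\delta}(1-\delta)^\theta$ has its unique maximum at $\delta_*$, and the maximum equals $1$ by the definition of $\theta$. This covers $\delta \ge 1/4$. For $\delta = \eps^2 \le 1/4$, the derivative $h'(\delta)$ has the sign of $2\theta(1-\eps) - (1+\eps)$. So $h$ first increases and then decreases on $[0,1/4]$, and $h(0) = 0 < h(1/4)$.

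\subsection{Generating functions and reduction to unit means}

The next bound is of a type going back to Sz\'asz. See \cite{Knese} for related inequalities and their proofs via determinants.

\begin{Proposition}
\label{prop:Szasz}
If $X$ is strongly Rayleigh, then $H := \Lambda - \Sigma \succeq 0$, and
\[
	|g(\one + w)| \ \le \ \exp \bigl( \RE(\lambda^\top w) + w^* H w/2 \bigr)
	\quad\text{for all} \ w \in \CC^d .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Szasz}]
Write $w = w_1 + \ii w_2$ with $w_1,w_2 \in \R^d$. There are real symmetric matrices $M_1,M_2$ such that, as polynomials in $x$ and $y$,
\begin{equation}
\label{eq:detrep}
	g(\one + x w_1 + y w_2) \ = \ \det(I + xM_1 + yM_2) .
\end{equation}
In case of \eqref{eq:pgf}, diagonal matrices will do. In general, the homogenization $G(u_0,u)$ of $g$ is stable, because $g$ is stable with nonnegative coefficients \citep[Theorem~4.5]{BBL}. So the real ternary form $P(s,x,y) := G(s, s\one + xw_1 + yw_2)$ has only real zeros in $s$ for real $x,y$, and $P(1,0,0) = 1$. Any such form equals $\det(sI + xM_1 + yM_2)$ with real symmetric $M_1,M_2$ \citep{HV,LPR}, which gives \eqref{eq:detrep}.

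At $\one$, the function $\log g$ has gradient $\lambda$ and Hessian $-H$. Expanding the logarithm of \eqref{eq:detrep} to second order yields $\tr M_k = \lambda^\top w_k$ and $\tr M_k^2 = w_k^\top H w_k$. In particular, $H \succeq 0$. With $B := I + M_1 + \ii M_2$,
\[
	|g(\one + w)|^2 \ = \ \det(B^*B) \ \le \ e^{\tr(B^*B - I)}
	\ = \ \exp \bigl( 2 \tr M_1 + \tr M_1^2 + \tr M_2^2 \bigr) .
	\qedhere
\]
\end{proof}

Now let $\lambda \in \N^d$ and $n := \sum_j \lambda_j$. Split category $j$ into $\lambda_j$ cells, and assign its $X_j$ items independently and uniformly to these cells. The resulting vector $X' \in \N_0^n$ has mean $\one$. Its generating function arises from $g$ by replacing $u_j$ with an average of $\lambda_j$ new variables, so $X'$ is strongly Rayleigh or Poisson multinomial if $X$ is. Moreover,
\[
	e^n \Prob(X' = \one)
	\ = \ e^n b(\lambda) \prod_{j=1}^d \lambda_j!/\lambda_j^{\lambda_j} \ = \ r(\lambda) .
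\]
The $j$-th block of $X'$ is $(X_j/\lambda_j)\one$ plus a noise vector with sum zero and covariance matrix $I - \lambda_j^{-1}\one\one^\top$. These noise vectors are uncorrelated with each other and with $X$. After regression on the preceding blocks, the $j$-th block therefore has residual covariance matrix $I - (\Delta_j/\lambda_j)\one\one^\top$, whose leading principal minors are $1 - k\Delta_j/\lambda_j$. Hence the covariance matrix of $X'$ has the pivots $1 - \delta_{jk}$, $0 \le k < \lambda_j$, where
\begin{equation}
\label{eq:prod.pivots}
	\delta_{jk} \ := \ \frac{\Delta_j}{\lambda_j - k\Delta_j} ,
	\qquad
	\prod_{j,k} (1 - \delta_{jk}) \ = \ \prod_j (1 - \Delta_j)
	\ = \ \frac{\det\Sigma}{\det\Lambda} .
\end{equation}
Thus passing from $X$ to $X'$ changes none of the three quantities in Theorem~\ref{thm:upper}. Since $\lambda_j - k\Delta_j \ge 1$ and $\Delta_j \le 1$, we also have
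\[
	\frac{\delta_{jk}}{2}
	\ \le \ \log \frac{1 + \lambda_j - k\Delta_j}{1 + \lambda_j - (k+1)\Delta_j}
	\ \le \ \delta_{jk} ,
\]
and summation gives
\begin{equation}
\label{eq:Gamma}
	\Gamma \ \le \ \sum_{j,k} \delta_{jk} \ \le \ 2\Gamma .
\end{equation}

\subsection{Schur complements}
\label{sec:Schur}

Let $\Sigma$ be a Hermitian $n \times n$ matrix with $0 \preceq \Sigma \preceq I$. Starting from $D_1 := I - \Sigma$, define matrices $D_j$ with rows and columns indexed by $j,\ldots,n$ as follows:
\begin{equation}
\label{eq:recursion}
	\text{if}\quad D_j \ = \ \begin{pmatrix} \delta_j & a_j^* \\ a_j & E_j \end{pmatrix} ,
	\quad\text{then}\quad
	D_{j+1} \ := \ E_j + \frac{a_j a_j^*}{1 - \delta_j} .
\end{equation}
We set $\Sigma_j := I - D_j$ and $q_j := a_j/(1 - \delta_j)$, with $0/0 := 0$. Then $0 \preceq D_j \preceq I$ for all $j$. Indeed, if this holds for some $j$, then $D_j^2 \preceq D_j$, whence $|a_j|^2 \le \delta_j(1 - \delta_j)$. So $a_j = 0$ if $\delta_j = 1$, and in any case
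\begin{equation}
\label{eq:q}
	(1 - \delta_j) |q_j|^2 \ \le \ \delta_j .
\end{equation}
Completing the square shows that for $w = (w_j,\ldots,w_n)$,
\begin{equation}
\label{eq:square}
	w^* \Sigma_j w \ = \ (1 - \delta_j) \, |w_j - q_j^* w_{>j}|^2 + w_{>j}^* \Sigma_{j+1} w_{>j} .
\end{equation}
Thus the form $\Sigma_{j+1}$ arises from $\Sigma_j$ by minimizing over $w_j$. In particular, $\Sigma_{j+1} \succeq 0$, while $D_{j+1} \succeq 0$ is obvious. It also follows that the numbers $1 - \delta_j$ are the pivots of $\Sigma$, and that the Schur complement $\Sigma_{j+1}$ is a monotone function of $\Sigma_j$.

If $D_j$ has nonnegative entries and row sums at most $1$, then
\begin{equation}
\label{eq:substochastic}
	q_j \ \text{has nonnegative entries, and} \ \one^\top q_j \le 1 .
\end{equation}
In that case $D_{j+1} = E_j + a_j q_j^\top$ has nonnegative entries and row sums at most $1$, too.

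\subsection{Functions with a Gaussian majorant}

The function $K$ comes from the following extremal problem.

\begin{Proposition}
\label{prop:one}
Let $f$ be an entire function with $|f(z)| \le \exp(\delta|z|^2/2 + \RE(az))$ for all $z \in \CC$, where $\delta \in [0,1]$ and $a \in \CC$. Then
\[
	|f'(0)| \ \le \ e^{-1/2} K(\delta) \exp \Bigl( \frac{|a|^2}{2m(\delta)} \Bigr)
	\quad\text{with}\quad
	m(\delta) \ := \ \max(1 - \delta, 3\delta) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:one}]
By continuity we may assume that $\eps := \sqrt{\delta} > 0$. Write $f(z) = k(\eps z) e^{az}$, so $k$ is entire and $|k(z)| \le e^{|z|^2/2}$. Since $|k(0)| \le 1$, there is a number $s \in [0,1]$ with $|k(0)| = s e^{(1-s^2)/2}$. We claim that
\begin{equation}
\label{eq:SP}
	|k'(0)| \ \le \ (1 - s^2) \, e^{(1-s^2)/2} .
\end{equation}
If $s = 1$, the bound on $|k|$ near $0$ forces $k'(0) = 0$. If $s < 1$, choose $c \in \CC$ with $|c| = s$ and $|k'(0) + \bar{c}\,k(0)| = |k'(0)| + s|k(0)|$, and set
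\[
	\tilde{k}(z) \ := \ k(z - c) \exp \bigl( \bar{c} z - (s^2 + 1)/2 \bigr) .
\]
Then $|\tilde{k}(z)| \le e^{(|z|^2 - 1)/2}$, so $\tilde{k}$ maps the open unit disc into itself. Moreover, $|\tilde{k}(c)| = s = |c|$. The Schwarz--Pick lemma gives
\[
	1 \ = \ \frac{1 - |\tilde{k}(c)|^2}{1 - |c|^2}
	\ \ge \ |\tilde{k}'(c)| \ = \ |k'(0)| \, e^{(s^2-1)/2} + s^2 ,
\]
which is \eqref{eq:SP}. Consequently,
\[
	|f'(0)| \ = \ |a k(0) + \eps k'(0)| \ \le \ T e^{(1-s^2)/2}
	\quad\text{with}\quad T := |a| s + \eps(1 - s^2) .
\]
If $\eps \le 1/2$, we insert $T \le (1-\eps) \exp(T/(1-\eps) - 1)$ and obtain
\[
	|f'(0)| \ \le \ e^{-1/2} K(\delta)
		\exp \Bigl( \frac{2|a|s - (1+\eps)s^2}{2(1-\eps)} \Bigr)
	\ \le \ e^{-1/2} K(\delta) \exp \Bigl( \frac{|a|^2}{2(1-\delta)} \Bigr) .
\]
If $\eps > 1/2$, we apply this result to $z \mapsto f(z/(2\eps))$, with parameters $1/4$ and $a/(2\eps)$. Since $K(1/4) = e/2$, this yields $|f'(0)| \le e^{-1/2} \, e\eps \, \exp(|a|^2/(6\delta))$.
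\end{proof}

\begin{Proposition}
\label{prop:many}
Let $0 \preceq \Sigma \preceq I$ have pivots $1-\delta_1,\ldots,1-\delta_n$, and let $v \in \CC^n$. If $F$ is an entire function on $\CC^n$ with
\[
	|F(u)|^2 \ \le \ \exp \bigl( |u|^2 - n - (u-v)^* \Sigma (u-v) \bigr)
	\quad\text{for all} \ u ,
\]
then $|\partial_1 \cdots \partial_n F(0)| \le e^{-n} \prod_{j=1}^n K(\delta_j)$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:many}]
Fix $u' = u_{>1}$, and set $w' := u' - v_{>1}$, $c := v_1 + q_1^* w'$ and $a := (1-\delta_1)\bar{c}$. By \eqref{eq:square}, the hypothesis reads
\[
	|F(z,u')|^2 \ \le \ \exp \bigl( \delta_1|z|^2 + 2\RE(az) - (1-\delta_1)|c|^2 \bigr)
		\exp \bigl( |u'|^2 - n - w'^* \Sigma_2 w' \bigr) .
\]
Since $|a|^2/m(\delta_1) \le (1-\delta_1)|c|^2$, Proposition~\ref{prop:one} gives
\[
	|\partial_1 F(0,u')|^2 \ \le \ \bigl( K(\delta_1)/e \bigr)^2
		\exp \bigl( |u'|^2 - (n-1) - w'^* \Sigma_2 w' \bigr) .
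\]
Hence $e K(\delta_1)^{-1} \partial_1 F(0,\cdot)$ satisfies the hypothesis in dimension $n-1$, with $\Sigma_2$ and $v_{>1}$. The assertion follows by induction.
\end{proof}

\subsection{Polynomials with zeros in a sector}

For $0 < \beta \le \pi/8$ let $S_\beta := \{t e^{\ii\phi} : t \ge 0, |\phi| \le \beta\}$. The next result is a complex version of the univariate step in \cite{Gurvits08}. Using two rays instead of one gains a factor $1/\cos\eta$.

\begin{Proposition}
\label{prop:sector}
Let $f$ be a polynomial which vanishes identically or has all its zeros in $-S_\beta$. Let $\mu \in \R$ and $\eta \ge 0$ with $|\mu| + \eta \le \beta$. Then
\[
	|f'(0)| \ \ge \ \frac{\sqrt{M_+ M_-}}{e \cos\eta}
	\quad\text{with}\quad
	M_\pm \ := \ \inf_{t > 0} \frac{|f(t e^{\ii(\mu \pm \eta)})|}{t} .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sector}]
If $f(0) = 0$, then $M_\pm \le |f'(0)|$, and $e\cos\eta \ge 1$. If $f$ is constant, then $M_\pm = 0$. Otherwise, $f(z) = f(0) \prod_k (1 + c_k z)$ with nonzero $c_k \in S_\beta$, and $c := \sum_k c_k = |c| e^{\ii\psi} \ne 0$ with $|\psi| \le \beta$. For real $x,y$ with $|y| \le x$ we have $|1 + x + \ii y|^2 \le 1 + 2x + 2x^2 \le e^{2x}$. Hence $|f(z)| \le |f(0)| e^{\RE(cz)}$ for $z \in S_\beta$. Minimizing over $t$ gives $M_\pm \le e |f'(0)| \cos(\psi + \mu \pm \eta)$. Finally, $\cos(x+\eta)\cos(x-\eta) = \cos^2\eta - \sin^2 x \le \cos^2\eta$.
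\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
We may assume that $d = n$ and $\lambda = \one$. Then $0 \preceq \Sigma \preceq I$, and Proposition~\ref{prop:Szasz} states that
\[
	|g(u)|^2 \ \le \ \exp \bigl( |u|^2 - n - (u - \one)^* \Sigma (u - \one) \bigr) .
\]
Since $r(\lambda) = e^n \partial_1\cdots\partial_n g(0)$, Proposition~\ref{prop:many} and \eqref{eq:h} give
\[
	r(\lambda) \ \le \ \prod_{j=1}^n K(\delta_j)
	\ \le \ \prod_{j=1}^n (1-\delta_j)^{-\theta} \ = \ (\det\Sigma)^{-\theta} .
\]

For optimality, let $J := n^{-1}\one\one^\top$, and take $(p_{ij})_{i,j\ge1} = A_\eps := \eps I + (1-\eps)J$ with fixed $\eps \in [0,1]$. Then $\Sigma = (1-\eps^2)(I - J)$ has the pivots
\[
	1 - \delta_j \ = \ (1 - \eps^2) \frac{n-j}{n-j+1} .
\]
If $\eps \ge 1/2$, then $e^n \per(A_\eps) \ge (e\eps)^n = K(\eps^2)^n$. If $\eps < 1/2$, then
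\[
	\per(A_\eps)
	\ = \ \sum_{k=0}^n \binom{n}{k} \eps^k (1-\eps)^{n-k} \frac{(n-k)!}{n^{n-k}}
	\ = \ \frac{n!}{n^n} \, K(\eps^2)^n \Prob(Y_n \le n) ,
\]
where $Y_n$ is Poisson with mean $n\eps/(1-\eps)$, so $\Prob(Y_n \le n) \to 1$. In both cases, $\liminf_n r(\lambda)^{1/n} \ge K(\eps^2)$. On the other hand, $\prod_j \tilde{K}(\delta_j)^{1/n} \to \tilde{K}(\eps^2)$ for any continuous $\tilde{K} > 0$. This proves the optimality of $K$.

Omitting the last coordinate of $X$ gives a Poisson multinomial vector with $r(\lambda) = e^{n-1}\per(A_\eps)$ and $\det\Sigma = (1-\eps^2)^{n-1}/n$. For $\eps^2 = \delta_*$, a bound with exponent $\gamma$ in all dimensions implies $(1-\delta_*)^{-\theta} = K(\delta_*) \le (1-\delta_*)^{-\gamma}$, that is, $\gamma \ge \theta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:per}]
The polynomial $F(u) := \prod_i (Au)_i$ satisfies $\partial_1\cdots\partial_n F(0) = \per(A)$, and $x \le e^{x-1}$ implies that
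\begin{equation}
\label{eq:F}
	|F(u)|^2 \ \le \ \exp(u^* A^*A u - n) .
\end{equation}
Thus part~(a) follows from Proposition~\ref{prop:many} with $v = 0$ and from \eqref{eq:h}. The exponent in part~(b) is optimal because for $\eps^2 = \delta_*$, the matrix $A_\eps$ has $s_2 = \cdots = s_n = \eps$ and $e^n \per(A_\eps) \ge (1-\eps^2)^{-\theta n}$.

It remains to prove the inequality in part~(b). We may assume that $n \ge 2$ and $V := \prod_{j \ge 2}(1 - s_j^2) > 0$. By Stirling's formula it suffices to show that
\begin{equation}
\label{eq:goal}
	e^n \per(A) \ \le \ C \sqrt{n} \, V^{-\theta} .
\end{equation}
Part~(a) would give this with $n^\theta$ in place of $\sqrt{n}$. To do better we use that $m(\delta) > 1-\delta$ near the critical value $\delta_*$.

\emph{Step 1: A modified recursion.}
Define $\hat{D}_j$, $\hat\delta_j$, $\hat{a}_j$ and $\hat\Sigma_j = I - \hat{D}_j$ as in \eqref{eq:recursion}, starting from $\hat{D}_1 = A^\top A$, but with denominator $m(\hat\delta_j)$ in place of $1 - \hat\delta_j$. At each stage we relabel the remaining indices so that the first row of $\hat{D}_j$ has the largest row sum. This amounts to a permutation of the columns of $A$, which changes neither $\per(A)$ nor $V$. Symbols without hats refer to the recursion \eqref{eq:recursion} for $\Sigma = I - A^\top A$ in the resulting order.

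Since $\Sigma\one = 0$, identity \eqref{eq:square} shows that $\Sigma_j\one = 0$ for all $j$. So all cofactors of $\Sigma_j$ are equal, and its adjugate is
\begin{equation}
\label{eq:adj}
	\adj(\Sigma_j) \ = \ \prod_{j \le i < n} (1-\delta_i) \cdot \one\one^\top .
\end{equation}
Taking the trace for $j = 1$ gives $\prod_{i<n}(1-\delta_i) = V/n > 0$. For $j < n$, let $T_j$ be the ordinary Schur complement of $\hat\Sigma_j$. Then
\[
	\hat\Sigma_{j+1} \ = \ T_j + \gamma_j \hat{a}_j \hat{a}_j^\top
	\quad\text{with}\quad
	\gamma_j \ := \ \frac{1}{1 - \hat\delta_j} - \frac{1}{m(\hat\delta_j)} \ \ge \ 0 .
\]
By induction and monotonicity of Schur complements, $\hat\Sigma_{j+1} \succeq T_j \succeq \Sigma_{j+1}$. In particular, $0 \preceq \hat{D}_j \preceq I$ for all $j$, and $\hat\delta_j \le \delta_j < 1$ for $j < n$.

Starting from \eqref{eq:F}, repeated application of Proposition~\ref{prop:one} with $a = u_{>j}^* \hat{a}_j$ gives
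\[
	|\partial_1\cdots\partial_j F(0,u_{>j})|^2
	\ \le \ \prod_{i \le j} K(\hat\delta_i)^2 \,
		\exp \bigl( u_{>j}^* \hat{D}_{j+1} u_{>j} - n - j \bigr) .
\]
For $j = n$ the quadratic form is absent. Since $K(\hat\delta_n) \le e$, we obtain
\begin{equation}
\label{eq:per.hat}
	e^n \per(A) \ \le \ e \prod_{j<n} (1 - \hat\delta_j)^{-\theta}
		\exp \Bigl( - \sum_{j<n} h(\hat\delta_j) \Bigr) .
\end{equation}

\emph{Step 2: The product in \eqref{eq:per.hat}.}
Let $M := \max \bigl\{ 1, \sum_{j<n} \gamma_j (\one^\top \hat{a}_j)^2 \bigr\}$. We claim that
\begin{equation}
\label{eq:prod.hat}
	\prod_{j<n} (1 - \hat\delta_j) \ \ge \ MV/n .
\end{equation}
The lower bound $V/n$ follows from $\hat\delta_j \le \delta_j$. Next, $\det(T + \gamma aa^\top) = \det T + \gamma\, a^\top \adj(T) a$. Here $a^\top \adj(T) a$ is $|a|^2$ times the determinant of the compression of $T$ to $a^\perp$, so it is monotone in $T \succeq 0$. Together with $\det\hat\Sigma_j = (1-\hat\delta_j)\det T_j$ and \eqref{eq:adj}, this shows that the numbers $\Pi_j := \det(\hat\Sigma_j) \prod_{i<j}(1 - \hat\delta_i)$ satisfy
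\[
	\Pi_{j+1} \ \ge \ \Pi_j + \gamma_j (\one^\top \hat{a}_j)^2 \, V/n .
\]
Since $\Pi_1 = 0$ and $\Pi_n \le \prod_{j<n}(1 - \hat\delta_j)$, claim \eqref{eq:prod.hat} follows.

\emph{Step 3: The sum in \eqref{eq:per.hat}.}
From $\one^\top T_j \one \le \one^\top \hat\Sigma_j \one$ we get $\one^\top \hat\Sigma_j \one \le M$ for all $j$. Let $k = n-j+1$ be the order of $\hat{D}_j$, and suppose that $k \ge 4M$. By our choice of labels, the first row sum of $\hat{D}_j$ is
\[
	\hat\delta_j + \one^\top \hat{a}_j \ \ge \ 1 - M/k \ \ge \ 3/4 .
\]
By the Cauchy--Schwarz inequality for the form $\hat{D}_j$, the square of this row sum is at most $\hat\delta_j \, \one^\top \hat{D}_j \one \le \hat\delta_j k$. Thus
\[
	\hat\delta_j \ \ge \ x_k := 1/k - 2M/k^2 \ > \ 0 .
\]
Call $k$ exceptional if $\hat\delta_j \in [0.3,0.5]$. In that case $\gamma_j > 0.3$ and $\one^\top \hat{a}_j \ge 1/4$. By the definition of $M$ there are at most $54M$ exceptional values $k \ge 4M$, and the sum of their reciprocals is less than $14$.

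There is a universal constant $C_1 \ge 2$ such that
\[
	h(\delta) \ \ge \ (\theta - 1/2) x - C_1 x^{3/2}
	\quad\text{whenever} \ 0 \le x \le \delta < 1 \ \text{and} \ \delta \notin [0.3,0.5] .
\]
For $\delta \le 0.04$ this holds because \eqref{eq:K.bounds} gives $h(\delta) \ge (\theta - 1/2)\delta - 2\delta^{3/2}$, and the right hand side increases on $[0,0.04]$. For the remaining $\delta$, the function $h$ is bounded away from $0$, so it suffices to choose $C_1$ large. We apply this with $x = x_k$ for all nonexceptional $k \ge 4M$, and we use $h \ge 0$ otherwise. This yields
\begin{align*}
	\sum_{j<n} h(\hat\delta_j) \
	&\ge \ (\theta - 1/2) \Bigl( \sum_{4M \le k \le n} x_k - 14 \Bigr)
		- C_1 \sum_{k \ge 1} k^{-3/2} \\
	&\ge \ (\theta - 1/2) \log(n/M) - C_2
\end{align*}
with a universal constant $C_2$, also when $n < 4M$. Inserting this and \eqref{eq:prod.hat} into \eqref{eq:per.hat} gives $e^n \per(A) \le e^{1+C_2} \sqrt{n/M} \, V^{-\theta}$, which implies \eqref{eq:goal}.
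\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorem~\ref{thm:upper}, \eqref{eq:K.bounds} and \eqref{eq:Gamma}. For the lower bound, \eqref{eq:Gamma} allows us to assume that $d = n$ and $\lambda = \one$, and to prove that
\[
	\log r(\lambda) \ \ge \ 10^{-4} \sum_{j=1}^n \delta_j .
\]
Here $\Sigma = I - A^\top A$ with $A = (p_{ij})_{i,j \ge 1}$, and we use the notation of Section~\ref{sec:Schur}. The matrix $A$ has column sums $1$ and row sums at most $1$. Hence $A^\top A$ has row sums at most $1$, and \eqref{eq:substochastic} holds for all $j$. In particular, $|q_j| \le 1$. We fix $\eta := 0.03$ and $\beta := 5\eta$.

\emph{Step 1: Random phases.}
Let $\xi_1,\ldots,\xi_n$ be independent uniform signs. For $j = n, n-1, \ldots, 1$ define
\[
	\nu_j := q_j^\top \phi_{>j} , \quad
	\mu_j := \frac{4\nu_j}{4 + |q_j|} , \quad
	\zeta_j := \eta \, \xi_j 1_{[|\mu_j| \le 4\eta]} , \quad
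	\phi_j := \mu_j + \zeta_j ,
\]
where $\nu_n = 0$. By \eqref{eq:substochastic} and induction, $|\mu_j| + |\zeta_j| \le \beta$. The variables $\nu_j$, $\mu_j$ and $|\zeta_j|$ are functions of $\xi_{>j}$, and $\Ex(\zeta_j \mid \xi_{>j}) = 0$. So the $\zeta_j$ are centered and uncorrelated.

We claim that $\Ex(\phi_k\phi_l) \le \eta^2(4 + 1_{[k=l]})$ for all $k,l$. If this holds for $k,l > j$, then \eqref{eq:substochastic} shows that $\Ex(\nu_j^2)$ and $\Ex(\nu_j\phi_l)$, $l > j$, are at most $\eta^2(4 + |q_j|)$. Hence $\Ex(\mu_j^2)$ and $\Ex(\mu_j\phi_l)$ are at most $4\eta^2$, and the claim follows for $k,l \ge j$. With $\omega_j := \nu_j - \mu_j$, these bounds and Chebyshev's inequality give
\begin{equation}
\label{eq:moments}
	3\eta^2/4 \ \le \ \Ex(\zeta_j^2) \ \le \ \eta^2
	\quad\text{and}\quad
	\Ex(\omega_j^2) \ \le \ \eta^2 |q_j|^2/4 .
\end{equation}
Since $\phi_j - q_j^\top\phi_{>j} = \zeta_j - \omega_j$, identity \eqref{eq:square} and its bilinear version yield
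\begin{align*}
	\Ex(\phi^\top\Sigma\phi) \
	&= \ \sum_j (1-\delta_j) \bigl( \Ex(\zeta_j^2) + \Ex(\omega_j^2) \bigr) , \\
	\Ex(\zeta^\top\Sigma\phi) \
	&= \ \sum_j (1-\delta_j) \bigl( \Ex(\zeta_j^2) + \Ex(\omega_j \, q_j^\top \zeta_{>j}) \bigr) .
\end{align*}
By the Cauchy--Schwarz inequality, $|\Ex(\omega_j \, q_j^\top\zeta_{>j})| \le \eta^2|q_j|^2/2$. Now \eqref{eq:q} and \eqref{eq:moments} imply that
\begin{equation}
\label{eq:UW}
\begin{aligned}
	W \ &:= \ \Ex \bigl( |\zeta|^2 - \phi^\top\Sigma\phi \bigr)
		\ \ge \ \tfrac{1}{2} \eta^2 \sum\nolimits_j \delta_j , \\
	U \ &:= \ \Ex \bigl( |\zeta|^2 - \zeta^\top\Sigma\phi \bigr)
		\ \le \ \tfrac{3}{2} \eta^2 \sum\nolimits_j \delta_j .
\end{aligned}
\end{equation}

\emph{Step 2: Extracting the coefficient.}
Let $G_0(u_0,\ldots,u_n) := \prod_i \sum_{j=0}^n p_{ij} u_j$ and $G_j := \partial_j G_{j-1}|_{u_j = 0}$. Then $G_j$ is a homogeneous polynomial in $(u_0,u_{>j})$, and $G_n(1) = b(\one)$. Differentiation and substitution of real values turn a stable polynomial into a stable polynomial or into $0$ \citep[Lemma~2.4]{Wagner}. By homogeneity, a nonzero $G_j$ therefore does not vanish if all its arguments lie in one open half-plane with $0$ on its boundary. Consequently, for nonzero $u_{j+1},\ldots,u_n \in S_\beta$, the polynomial $z \mapsto G_{j-1}(1,z,u_{>j})$ satisfies the assumption of Proposition~\ref{prop:sector}.

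Set $\kappa(x) := -\log\cos x$ and
\[
	\ell_j(\phi_{>j}) \ := \ \inf_{t_{j+1},\ldots,t_n > 0} \,
		\log \frac{|G_j(1, t_{j+1}e^{\ii\phi_{j+1}}, \ldots, t_n e^{\ii\phi_n})|}
			{t_{j+1} \cdots t_n} .
\]
Proposition~\ref{prop:sector}, with parameters $\mu_j$ and $|\zeta_j|$, shows that
\[
	\ell_j(\phi_{>j}) \ \ge \ -1 + \kappa(\zeta_j)
		+ \Ex \bigl( \ell_{j-1}(\phi_j,\phi_{>j}) \mid \xi_{>j} \bigr) .
\]
Taking expectations and iterating, we obtain
\[
	\log r(\lambda) \ = \ n + \ell_n \ \ge \ \Ex \ell_0(\phi) + \sum_j \Ex \kappa(\zeta_j) .
\]

\emph{Step 3: The initial term.}
Let $t_0 := 1$, $\phi_0 := \zeta_0 := 0$ and $\psi_i := \sum_j p_{ij}\phi_j$. Then $|\phi_j - \psi_i| \le 2\beta = 0.3$, and the weighted arithmetic-geometric mean inequality gives
\[
	\Bigl| \sum_{j=0}^n p_{ij} t_j e^{\ii\phi_j} \Bigr|
	\ \ge \ \sum_{j=0}^n p_{ij} t_j \cos(\phi_j - \psi_i)
	\ \ge \ \prod_{j=0}^n \bigl( t_j \cos(\phi_j - \psi_i) \bigr)^{p_{ij}} .
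\]
Since $\sum_i p_{ij} = 1$ for $j \ge 1$, the factors $t_j$ cancel in $\ell_0$. Hence
\[
	\log r(\lambda) \ \ge \ \Ex \sum_i \sum_{j=0}^n p_{ij}
		\bigl( \kappa(\zeta_j) - \kappa(\zeta_j + Y_{ij}) \bigr)
	\quad\text{with}\quad Y_{ij} := \phi_j - \psi_i - \zeta_j .
\]
On $[-0.3,0.3]$ we have $\kappa'' \le 1.1$. Because $\zeta_j \in \{0,\pm\eta\}$, we also have $\kappa'(\zeta_j) = \tau\zeta_j$ with $\tau := \eta^{-1}\tan\eta \in [1,1.1]$. By Taylor's formula,
\[
	\kappa(\zeta_j) - \kappa(\zeta_j + Y_{ij}) \ \ge \ -\tau\zeta_j Y_{ij} - 0.55 \, Y_{ij}^2 .
\]
Direct calculation shows that
\begin{align*}
	\sum_i \sum_{j=0}^n p_{ij} \zeta_j Y_{ij} \ &= \ \zeta^\top\Sigma\phi - |\zeta|^2 , \\
	\sum_i \sum_{j=0}^n p_{ij} Y_{ij}^2 \ &= \ \phi^\top\Sigma\phi - 2\zeta^\top\Sigma\phi + |\zeta|^2 ,
\end{align*}
and the expectations of these sums are $-U$ and $2U - W$. With \eqref{eq:UW} we conclude that
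\[
	\log r(\lambda) \ \ge \ 0.55 \, W - (1.1 - \tau) U
	\ \ge \ (0.275 - 0.15) \, \eta^2 \sum_j \delta_j
	\ \ge \ 10^{-4} \sum_j \delta_j .
	\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borcea et~al.(2009)]{BBL}
Borcea, J., Br\"and\'en, P. and Liggett, T.\,M. (2009).
Negative dependence and the geometry of polynomials.
\emph{J. Amer. Math. Soc.} \textbf{22}, 521--567.

\bibitem[Darroch(1964)]{Darroch}
Darroch, J.\,N. (1964).
On the distribution of the number of successes in independent trials.
\emph{Ann. Math. Statist.} \textbf{35}, 1317--1321.

\bibitem[Divoux and Wang(2026)]{DivouxWang}
Divoux, A. and Wang, S. (2026).
The maximum number of Hamiltonian cycles in tournaments.
arXiv:2610.23755.

\bibitem[D\"umbgen and Wellner(2019)]{DW}
D\"umbgen, L. and Wellner, J.\,A. (2019).
The density ratio of Poisson binomial versus Poisson distributions.
arXiv:1910.03444.

\bibitem[Egorychev(1981)]{Egorychev}
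Egorychev, G.\,P. (1981).
The solution of van der Waerden's problem for permanents.
\emph{Adv. Math.} \textbf{42}, 299--305.

\bibitem[Falikman(1981)]{Falikman}
Falikman, D.\,I. (1981).
Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix.
\emph{Mat. Zametki} \textbf{29}, 931--938.

\bibitem[Gurvits(2008)]{Gurvits08}
Gurvits, L. (2008).
Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all.
\emph{Electron. J. Combin.} \textbf{15}, R66.

\bibitem[Gurvits(2009)]{Gurvits09}
Gurvits, L. (2009).
On multivariate Newton-like inequalities.
In \emph{Advances in Combinatorial Mathematics}, Springer. arXiv:0812.3687.

\bibitem[Gurvits(2011)]{Gurvits11}
Gurvits, L. (2011).
Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation.
arXiv:1106.2844.

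\bibitem[Han and Niles-Weed(2026a)]{HNW1}
Han, Y. and Niles-Weed, J. (2026a).
Approximate independence of permutation mixtures.
\emph{Ann. Statist.} \textbf{54}, 1594--1621.

\bibitem[Han and Niles-Weed(2026b)]{HNW2}
Han, Y. and Niles-Weed, J. (2026b).
Elementary symmetric polynomial inequalities for centered vectors and matrices.
arXiv:2607.23836.

\bibitem[Helton and Vinnikov(2007)]{HV}
Helton, J.\,W. and Vinnikov, V. (2007).
Linear matrix inequality representation of sets.
\emph{Comm. Pure Appl. Math.} \textbf{60}, 654--674.

\bibitem[Knese(2019)]{Knese}
Knese, G. (2019).
Global bounds on stable polynomials.
\emph{Complex Anal. Oper. Theory} \textbf{13}, 1895--1915.

\bibitem[Lewis et~al.(2005)]{LPR}
Lewis, A.\,S., Parrilo, P.\,A. and Ramana, M.\,V. (2005).
The Lax conjecture is true.
\emph{Proc. Amer. Math. Soc.} \textbf{133}, 2495--2499.

\bibitem[McCullagh(2014)]{McCullagh}
McCullagh, P. (2014).
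An asymptotic approximation for the permanent of a doubly stochastic matrix.
\emph{J. Stat. Comput. Simul.} \textbf{84}, 404--414.

\bibitem[Roos(2015)]{Roos}
Roos, B. (2015).
Refined total variation bounds in the multivariate and compound Poisson approximation.
arXiv:1509.04167.

\bibitem[Wagner(2011)]{Wagner}
Wagner, D.\,G. (2011).
Multivariate stable polynomials: theory and applications.
\emph{Bull. Amer. Math. Soc.} \textbf{48}, 53--84.

\end{thebibliography}

\end{document}
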